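# Measuring Concavity Information in Contextual Bandit Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian process bandit can encode concavity in the action by conditioning spline coefficients to be nonpositive at every observed context. This paper asks how much information that conditioning carries. For every kernel with nonnegative values, we show that it carries between $N/2$ and $(4\log 2)N$ nats, where $N$ is the expected number of constraints that bind when a prior draw is projected onto the constraint set. Equivalently, a centered Gaussian vector with nonnegative covariances lies in the negative orthant with probability between $16^{-N}$ and $e^{-N/2}$. The constants do not depend on the number of contexts, or on the rank or smoothness of the kernel. The constant $1/2$ is optimal, and $4\log 2$ is within a factor of two of optimal. We deduce that concavity information is comparable to the total variance removed by the constraints, and is at most a constant times the information gain. It is also the worst-case order of the increase in the confidence parameter that a median-centered UCB rule needs when it conditions on only some of the constraints.

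## 1 INTRODUCTION

Contextual bandit algorithms choose actions in response to side information, and they can learn faster when they know something about the shape of the reward. In dosing and pricing, the reward is often concave in the action. Li and Laber (2026) build this knowledge into a Gaussian process (GP) prior. Their concave spline GP (CSGP) is a spline in the action whose coefficients are GPs in the context. They condition the curvature coefficients to be nonpositive at the observed contexts, and call these events *concavity information*.

The information supplied by noisy rewards has a standard measure, the information gain $\gamma_T$. The corresponding measure for concavity is the Kullback–Leibler divergence of the conditioned prior from the original one. It equals the negative logarithm of an orthant probability, the function whose Bregman divergences enter Li and Laber's confidence bounds. Its size is not obvious. Every context adds constraints, but similar contexts largely repeat one another.

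This paper shows that concavity information is determined, up to a universal factor, by the number of constraints that *bind*. The only assumption on the kernel is that its values are nonnegative, which covers the Gaussian, Matérn and rational quadratic families. The result is a two-sided, dimension-free estimate for Slepian's one-sided barrier problem at level zero. We then compare concavity information with $\gamma_T$ and find the cost of using only part of it in a UCB algorithm.

## 2 BACKGROUND

### 2.1 Concave Spline Contextual Bandit

Contexts $x_1,\dots,x_T$ are fixed in advance and revealed one at a time. In round $t$ the learner chooses $a_t$ from a finite set $\mathcal A\subset[0,1]$ and observes $y_t=f(a_t,x_t)+\epsilon_t$, with independent $\mathcal N(0,\sigma^2)$ noise. The regret is $R_T=\sum_t\{\max_a f(a,x_t)-f(a_t,x_t)\}$. The CSGP model is
$$f(a,x)=\sum_{j=1}^{J-2}C_j(a)\beta_j(x)+a\,\beta_{J-1}(x)+\beta_J(x),$$
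where the $C_j$ are convex spline basis functions. We take the $\beta_j$ to be independent centered GPs with kernels $k_j$. Throughout, $\Pr$ refers to this unconditioned prior.

Let $\mathcal C_t$ be the event that $\beta_j(x_t)\le0$ for all $j\le J-2$, which makes $f(\cdot,x_t)$ concave. Write $\mathcal C_S=\bigcap_{t\in S}\mathcal C_t$ and $\mathcal C=\mathcal C_{\{1,\dots,T\}}$. We measure concavity information by
$$\mathcal G_T=-\log\Pr(\mathcal C).$$
For any algorithm, the log likelihood ratio of the data under the conditioned and unconditioned priors is $\mathcal G_T+\log\Pr(\mathcal C\mid\text{data})$. Thus $\mathcal G_T$ bounds the total predictive gain from conditioning.

For a kernel $k$, the maximum information gain $\gamma_T(k)$ is the supremum of $\frac12\log\det(I+\sigma^{-2}K)$ over its $T$-point kernel matrices $K$. We write $\gamma_T$ when $k$ is the kernel of $f$.

### 2.2 Truncated Gaussian Vectors

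For $X\sim\mathcal N(0,K)$ in $\mathbb R^n$, define
$$G(K)=-\log\Pr\{X_1\le0,\dots,X_n\le0\}.$$
By independence, $\mathcal G_T=\sum_{j\le J-2}G(K_j)$, where $K_j$ is the matrix of $k_j$ on the contexts.

Write $X_i=\langle u_i,Z\rangle$, where $Z$ is standard Gaussian in $\mathbb R^r$ and $r=\operatorname{rank}K$. Let $D$ be the cone generated by the $u_i$. The constraints say that $Z$ lies in the polar cone $D^\circ=\{z:\langle u_i,z\rangle\le0\text{ for all }i\}$. When this event has positive probability, put
$$M(K)=\big|\mathbb E(Z\mid Z\in D^\circ)\big|^2 .$$
Conditioning on a cone does not change the law of $|Z|$. So if $K$ is invertible and the truncated vector has mean $\mu^*$ and covariance $\Sigma^*$, then
$$M(K)=\mu^{*\top}K^{-1}\mu^*=\operatorname{tr}(I-K^{-1}\Sigma^*).$$
Hence $M(K)$ is both the squared shift of the mean and the total relative variance removed.

### 2.3 Binding Constraints

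Let $\Pi$ be the Euclidean projection onto $D$, and define
$$N(K)=\mathbb E|\Pi Z|^2=\mathbb E\operatorname{dist}(Z,D^\circ)^2=\mathbb E\max_{\lambda\ge0}\{2\lambda^\top X-\lambda^\top K\lambda\}.\tag{1}$$
This is the statistical dimension of $D$ (Amelunxen et al., 2014).

It also counts constraints. For invertible $K$, project $X$ onto the nonpositive orthant in the norm $(h^\top K^{-1}h)^{1/2}$. Then $N(K)$ is the expected number of zero coordinates of the projection (Meyer and Woodroofe, 2000; Amelunxen et al., 2014). It can be estimated by solving nonnegative least squares problems on unconstrained prior draws.

## 3 Related Work

Our bandit model is that of Li and Laber (2026), which builds on Srinivas et al. (2010) and Krause and Ong (2011). Li and Laber compute orthant probabilities numerically and do not estimate their size. Their coverage statement for round $t$ conditions on $\mathcal C_1,\dots,\mathcal C_t$, so different rounds use different measures. We work under the single measure $\Pr(\cdot\mid\mathcal C)$. Paying for a conditioned prior through the probability of the conditioning event is an existing idea; compare Scarlett (2018) and Kandasamy et al. (2019). Our contribution is to determine the size of that payment.

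The inequality $G\ge N/2$ follows from Talagrand (1996). It is recorded for all convex sets in *Convex-order minorants and Gaussian correlation inequalities* (2026). Our subject is the reverse inequality. For nonnegative covariances, Slepian (1962) gives $G\le n\log2$. Hall et al. (2026) give bounds linear in the rank, following an announcement of Nazarov. We do not claim to improve their constants, but a Gaussian or Matérn kernel matrix has full rank however close together its distinct contexts are.

Dimension-free estimates take other forms. Li and Shao (2004) use metric entropy, and Mourtada (2026) characterizes small ball probabilities through the geometry of the index set. Feldheim et al. (2026) describe the persistence of stationary fields with a spectral singularity by a capacity times a logarithm. Section 5 shows that this logarithm is needed for some kernels and superfluous for others. To our knowledge, no bound $G\le CN$ with a universal constant $C$ has appeared.

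Our proof uses a change of variables in the manner of Talagrand (1996). Goldstein et al. (2017) applied the Ornstein–Uhlenbeck semigroup to cone projections and identified the role of $|\mathbb E\Pi Z|^2$. As we recall it, the proof of Mahler's conjecture by OpenAI (2026) also averages projections of shifted Gaussian vectors onto a cone. We credit that device to it and use none of its results.

## 4 THE SIZE OF CONCAVITY INFORMATION

### 4.1 Comparison with Binding Constraints

The following is our main result. All proofs are in the Supplementary Material.

**Proposition 1.** *Let $K$ be a covariance matrix with nonnegative entries. Then*
$$\tfrac12N(K)\le G(K)\le(4\log2)\,N(K),\qquad \tfrac12M(K)\le G(K)\le(8\log2)\,M(K).$$

The main work is the upper bound in terms of $N$. Projection moves $Z$ into $D^\circ$ at mean square cost $N(K)$. However, it puts mass on the boundary, so the resulting law has infinite divergence from the Gaussian. We instead average the projections of many translates of $Z$. A translation has a cost, but it leaves fewer constraints binding. For $0<v<1$, we record this tradeoff in
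$$F(v)=\min_{s\in\mathbb R^r}\Big\{\mathbb E|\Pi(Z-s)|^2+\frac v{1-v}|s|^2\Big\}.\tag{2}$$

**Lemma 1.** *For every covariance matrix $K$,*
$$G(K)\le\int_0^1\frac{F(v)}{v}\,dv .$$

The trivial bound $F\le N(K)$ is not enough, since $dv/v$ is not integrable at zero. Nonnegative covariances force decay at a universal rate.

**Lemma 2.** *If $K$ has nonnegative entries, then*
$$F(v)\le\frac{2\sqrt v}{1+\sqrt v}\,N(K).$$

The proof compares the projections of two *negatively* correlated Gaussian vectors. Both lie in $D$, so their inner product is nonnegative. This limits the linear part of the projection and yields a differential inequality for $F$.

### 4.2 Comparison with Information Gain

We can now compare the two sources of information in the bandit.

**Proposition 2.** *If the covariance matrix $K$ has nonnegative entries and unit diagonal, then for every $\sigma>0$,*
$$G(K)\le(2\log2)(1+\sigma^2)\operatorname{tr}\{K(K+\sigma^2I)^{-1}\}.$$
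*Consequently, if $k_j\ge0$ and $k_j(x,x)=1$ for $j\le J-2$, then every context sequence satisfies*
$$\mathcal G_T\le(4\log2)(1+\sigma^2)\sum_{j\le J-2}\gamma_T(k_j).\tag{3}$$

Learning that a coefficient is nonpositive at $T$ contexts is therefore worth at most a constant times one noisy measurement of it at each context.

### 4.3 UCB Algorithm

A learner cannot condition on constraints at contexts it has not yet seen, and it may drop others to save computation. Let $S_t\subseteq\{1,\dots,t\}$ be any sets determined by the contexts. Let $m_t(a)$ be the median of $f(a,x_t)$ given the past data and $\mathcal C_{S_t}$. Let $\sigma_t^2(a)$ be its variance given the past data alone. For deterministic $\chi_t$, consider the rule
$$a_t\in\arg\max_{a\in\mathcal A}\ \big\{m_t(a)+\chi_t^{1/2}\sigma_t(a)\big\},\tag{4}$$
with ties broken in a fixed order.

Taking $S_t=\{1,\dots,t\}$ gives the median-centered branch of Li and Laber's CSGP-UCB. Taking the current context and its five nearest predecessors gives the conditioning used in their experiments. Taking $S_t=\emptyset$ ignores concavity.

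### 4.4 Regret Analysis

Suppose that the prior variance of $f$ is at most $\kappa^2$ everywhere, and set $c_\kappa=8\kappa^2/\log(1+\kappa^2/\sigma^2)$.

**Proposition 3.** *Let $\delta\in(0,1)$ and $\mathcal G_T\le\Gamma<\infty$. Run (4) with any sets $S_t$ and*
$$\chi_t=2\log\{|\mathcal A|\pi^2t^2/(6\delta)\}+2\Gamma .$$
*Then $\Pr\{R_T\le\sqrt{c_\kappa T\chi_T\gamma_T}\mid\mathcal C\}\ge1-\delta$.*

Under the assumptions of Proposition 2, the right side of (3) is a valid $\Gamma$ that needs no knowledge of future contexts. For Gaussian kernels on a fixed compact domain, the regret is then $\sqrt T$ up to logarithmic factors, even for the misspecified posterior that ignores concavity.

An increase of order $\mathcal G_T$ in $\chi_t$ cannot be avoided in general, even if the rule conditions on every context seen so far.

**Proposition 4.** *For all sufficiently large $n$ and all $T\ge2n+2$, there are a CSGP prior with a Gaussian curvature kernel and a context sequence with $n/8\le\mathcal G_T\le n$ such that the following holds. For any sets $S_t$ and any $1\le\chi_t\le\mathcal G_T/200^2$, rule (4) satisfies*
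$$\Pr\{R_T\ge T\sqrt n/64\mid\mathcal C\}\ge1/100 .$$

For fixed $\delta$, the usual schedule with $\Gamma=0$ meets this hypothesis until $T$ is exponential in $n$. The failure occurs because constraints at later contexts change the conditional law of the curvature at earlier ones.

## 5 EXAMPLES

**Independent coefficients.** For $K=I_n$ we have $G=n\log2$ and $N=n/2$. So the constant $4\log2$ cannot be lowered below $2\log2$.

**Equal correlations.** Let $X_i=(W_0+W_i)/\sqrt2$, with the $W_i$ independent standard normals. The event $X\le0$ says that $-W_0$ is the largest of $n+1$ exchangeable variables, so $G=\log(n+1)$.

In (1), take $\lambda$ constant on the $k=\lceil\log n\rceil$ largest coordinates and zero elsewhere. Their average is $\bar X=(1+o_p(1))\sqrt{\log n}$, and the best constant gives the value $2\bar X_+^2/(1+1/k)$. By Fatou's lemma, $N\ge(2-o(1))\log n$. Hence $G/N\to1/2$, and that constant is optimal.

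The capacity $\min\{h^\top K^{-1}h:h_i\ge1\text{ for all }i\}$ is $n$ in the first example and at most $2$ in the second. So neither the capacity nor the capacity times $\log n$ has the right order in both.

**Negative correlation.** For two unit-variance coordinates with correlation $\rho$, the orthant probability is $1/4+\arcsin(\rho)/(2\pi)$. As $\rho\to-1$ we get $G\to\infty$, while $N,M\le2$. The sign assumption in Proposition 1 cannot be dropped.

## 6 Discussion

For nonnegative kernels, three measures of concavity agree up to universal constants: its information, the number of binding constraints, and the variance it removes. The same quantity gives the worst-case increase in the confidence parameter required by rule (4).

We have not found the best upper constant in $G\le CN$. It lies between $2\log2$ and $4\log2$, and we conjecture that independent coordinates are extremal. Our two-sided estimate concerns centered priors. It does not apply directly to posteriors, which have nonzero means and may have negative covariances. Our regret analysis assumes fixed contexts and does not cover the mean-centered refinement of CSGP-UCB.

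# Supplementary Material

## A Key Results from the Literature

**(F1) Cone projections** (see Amelunxen et al., 2014). Let $D$ be a polyhedral cone. The projection $\Pi$ is 1-Lipschitz and is the gradient of the convex function $\frac12|\Pi z|^2$. The point $z-\Pi z$ is the projection of $z$ onto $D^\circ$, and $\langle z,\Pi z\rangle=|\Pi z|^2$. Off finitely many hyperplanes, the Jacobian $Q(z)$ of $\Pi$ is the orthogonal projection onto the span of a face of $D$. We set $Q=0$ on those hyperplanes.

**(F2) Hermite expansions.** Let $Y:\mathbb R^r\to\mathbb R^r$ be Lipschitz, and let $b_k$ be the squared $L^2$ norm of its Hermite component of degree $k$. Then $b_0=|\mathbb EY(Z)|^2$, and
$$\mathbb E|Y(Z)|^2=\sum_kb_k,\qquad\mathbb E\|\nabla Y(Z)\|_{\mathrm F}^2=\sum_kkb_k,\qquad\mathbb E\langle Z,Y(Z)\rangle=\mathbb E\operatorname{tr}\nabla Y(Z).$$
If $Z,Z'$ are jointly Gaussian and standard, with cross-covariance $\rho I$ for some $\rho\in[-1,1]$, then $\mathbb E\langle Y(Z),Y(Z')\rangle=\sum_k\rho^kb_k$.

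**(F3) Transport.** Let $L$ be a closed convex set with $\Pr\{Z\in L\}>0$. The optimal transport map $\Theta$ from the law of $Z$ to its conditional law given $Z\in L$ is the gradient of a convex function and is 1-Lipschitz (Caffarelli, 2000; Fathi et al., 2020). It satisfies $\mathbb E|Z-\Theta(Z)|^2\le-2\log\Pr\{Z\in L\}$ (Talagrand, 1996).

**(F4) Median concentration** (Li and Laber, 2026, Proposition 2). Condition a Gaussian vector on coordinatewise upper bounds that hold with positive probability. A linear functional with unconditioned standard deviation $\varsigma$ then differs from its conditional median by more than $b\varsigma$ with probability at most $e^{-b^2/2}$, for every $b\ge0$. This follows from (F3) and Gaussian isoperimetry.

## B Proofs for the Comparison with Binding Constraints

We write $G,N,M$ for $G(K),N(K),M(K)$.

### B.1 Identities at the Optimal Translation

By (F1), the objective in (2) is differentiable and strongly convex, so it has a unique minimizer $s_v$. Comparison with $s=0$ gives
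$$0\le F(v)\le N,\qquad |s_v|^2\le N(1-v)/v.$$
Uniqueness and local boundedness make $s_v$ continuous in $v$. By the envelope theorem, $F$ is continuously differentiable on $(0,1)$, with
$$F'(v)=|s_v|^2/(1-v)^2 .$$

Put $Y_v(z)=\Pi(z-s_v)$ and $H_v(z)=s_v+Y_v(z)$. Inside expectations these maps are evaluated at $Z$. The first-order condition in (2) is $\mathbb EY_v=\frac v{1-v}s_v$. Therefore
$$|\mathbb EY_v|^2=v^2F',\qquad\langle s_v,\mathbb EY_v\rangle=v(1-v)F',\qquad\mathbb E|Y_v|^2=F-v(1-v)F'.\tag{5}$$
By (F1), $\langle Z-s_v,Y_v\rangle=|Y_v|^2$. With (F2) and (5), this gives
$$\mathbb E\operatorname{tr}Q(Z-s_v)=\mathbb E\langle Z,Y_v\rangle=\mathbb E\langle Z,H_v\rangle=F(v).\tag{6}$$
Expanding the square and using (5) again gives
$$\mathbb E|H_v|^2=F(v)+(1-v)F'(v).\tag{7}$$

### B.2 Proof of Lemma 1

Let $\mathcal I=\int_0^1F(v)\,dv/v$, which we may assume is finite. Fix $\varepsilon\in(0,1)$ and define
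$$\Psi(z)=z-\int_\varepsilon^1H_v(z)\,dv=\varepsilon z+\int_\varepsilon^1\{z-H_v(z)\}\,dv .$$
By (F1), $z-H_v(z)$ is the projection of $z-s_v$ onto $D^\circ$. It is a monotone, 1-Lipschitz function of $z$ with values in the convex cone $D^\circ$. Hence $\Psi$ is Lipschitz and strongly monotone, so it is injective, and
$$\operatorname{dist}(\Psi(z),D^\circ)\le\varepsilon|z|.\tag{8}$$

*Second moment.* By the Cauchy–Schwarz inequality, (6) and (7),
$$\begin{aligned}
\mathbb E|\Psi(Z)|^2-\mathbb E|Z|^2&\le\int_\varepsilon^1\big\{\mathbb E|H_v|^2-2\mathbb E\langle Z,H_v\rangle\big\}\,dv\\
&=\int_\varepsilon^1\{(1-v)F'(v)-F(v)\}\,dv\\
&=-(1-\varepsilon)F(\varepsilon)\le0 .
\end{aligned}\tag{9}$$

*Jacobian.* For $\tau\in[\varepsilon,1]$ let $A_\tau(z)=I-\int_\tau^1Q(z-s_v)\,dv$. Fubini's theorem and dominated convergence give $\nabla\Psi=A_\varepsilon$ almost everywhere. Since $0\preceq Q\preceq I$, we have $\tau I\preceq A_\tau\preceq I$. The map $\tau\mapsto A_\tau$ is Lipschitz with $A_1=I$, so
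$$-\log\det A_\varepsilon=\int_\varepsilon^1\operatorname{tr}\{A_\tau^{-1}Q(z-s_\tau)\}\,d\tau\le\int_\varepsilon^1\operatorname{tr}Q(z-s_\tau)\,\frac{d\tau}\tau .$$
Taking expectations and using (6),
$$\mathbb E\log\det\nabla\Psi(Z)\ge-\mathcal I.\tag{10}$$

*Change of variables.* Let $\eta>0$. The area formula for the injective Lipschitz map $\Psi$, together with (8), gives
$$\mathbb E\,e^{-\eta\operatorname{dist}(Z,D^\circ)}\ge\mathbb E\exp\Big\{-\eta\varepsilon|Z|-\tfrac12\big(|\Psi(Z)|^2-|Z|^2\big)+\log\det\nabla\Psi(Z)\Big\}.$$
By Jensen's inequality, (9) and (10), the right side is at least $\exp\{-\eta\varepsilon\mathbb E|Z|-\mathcal I\}$. Let $\varepsilon\to0$ and then $\eta\to\infty$. This yields $\Pr\{Z\in D^\circ\}\ge e^{-\mathcal I}$. ∎

### B.3 Proof of Lemma 2

Fix $v$, put $w=\sqrt v$, and let $b_k$ be the Hermite weights of $Y_v$. Since $Q$ is an orthogonal projection, $\|Q\|_{\mathrm F}^2=\operatorname{tr}Q$. So (F2), (5) and (6) give
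$$b_0=v^2F',\qquad\sum_{k\ge1}b_k=F-vF',\qquad\sum_{k\ge1}kb_k=F .$$
Subtracting the second identity from the third gives $\sum_{k\ge2}(k-1)b_k=vF'$. In particular,
$$\sum_{k\ge2}b_k\le vF',\qquad\sum_{k\ge2}kb_k\le2vF'.$$

Because $\langle u_i,u_j\rangle=K_{ij}\ge0$, any two points of $D$ have a nonnegative inner product. Apply (F2) with $\rho=-w$:
$$0\le\mathbb E\langle Y_v(Z),Y_v(Z')\rangle\le b_0-wb_1+w^2\sum_{k\ge2}b_k\le2v^2F'-wb_1 .$$
Thus $b_1\le2w^3F'$, and
$$F=b_1+\sum_{k\ge2}kb_k\le2w^2(1+w)F' .$$
It follows that
$$\frac d{dw}\Big\{\frac{1+w}wF(w^2)\Big\}=\frac{2w^2(1+w)F'(w^2)-F(w^2)}{w^2}\ge0 .$$
The function in braces is therefore nondecreasing on $(0,1)$. Its limit as $w\to1$ is at most $2N$, so it is at most $2N$ throughout. ∎

### B.4 Proof of Proposition 1

Lemmas 1 and 2, with the substitution $v=w^2$, give
$$G\le\int_0^1\frac{2F(w^2)}w\,dw\le4N\int_0^1\frac{dw}{1+w}=(4\log2)N .$$
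In particular, $D^\circ$ has positive probability. Let $\Theta$ be the map from (F3) for $L=D^\circ$, and put $U=\Theta(Z)$. Since $U\in D^\circ$, equation (1) and (F3) give
$$N\le\mathbb E|Z-U|^2\le2G .$$

For the bounds involving $M$, let $m=\mathbb EU$. The density of $U$ relative to the law of $Z$ is at most $e^G$. By Jensen's inequality,
$$e^{|m|^2}\le\mathbb Ee^{\langle m,U\rangle}\le e^{G+|m|^2/2},$$
so $M\le2G$.

Finally, $\mathbb E|U|^2=r$ because $D^\circ$ is a cone, and $0\preceq\nabla\Theta\preceq I$ by (F3). Hence (F2) gives
$$r-M=\mathbb E|U-m|^2\le\mathbb E\|\nabla\Theta\|_{\mathrm F}^2\le\mathbb E\operatorname{tr}\nabla\Theta=\mathbb E\langle Z,U\rangle .$$
Therefore $N\le\mathbb E|Z-U|^2=2r-2\mathbb E\langle Z,U\rangle\le2M$, and so $G\le(8\log2)M$. ∎

## C Proof of the Information Gain Bound

We prove Proposition 2. Let $P=(K+\sigma^2I)/(1+\sigma^2)$. Since $K$ has nonnegative entries and unit diagonal, $0\le P_{ij}\le K_{ij}$ for all $i,j$. For $\lambda,\lambda'\ge0$ it follows that
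$$\lambda^\top K\lambda+\lambda'^\top K\lambda'\ge\lambda^\top P\lambda+\lambda'^\top P\lambda'\ge(\lambda-\lambda')^\top P(\lambda-\lambda').$$
Apply (1) to both $X$ and $-X$, add the results, and put $h=\lambda-\lambda'$:
$$2N\le\mathbb E\max_{h\in\mathbb R^n}\{2h^\top X-h^\top Ph\}=\operatorname{tr}(P^{-1}K)=(1+\sigma^2)\operatorname{tr}\{K(K+\sigma^2I)^{-1}\}.$$
Proposition 1 now gives the first claim. For (3), apply $x/(1+x)\le\log(1+x)$ to the eigenvalues of $\sigma^{-2}K_j$ and sum over $j$. ∎

## D Regret Proofs

### D.1 Proof of Proposition 3

Rule (4) is a fixed function of the data, so it can be run under the unconditioned prior. Under that prior, the coefficients at $x_1,\dots,x_t$ are Gaussian given the past data.

Let $\mathcal E_t$ be the event that $|f(a,x_t)-m_t(a)|>\chi_t^{1/2}\sigma_t(a)$ for some $a$. By (F4) and a union bound, $\Pr(\mathcal E_t\mid\mathcal C_{S_t})\le|\mathcal A|e^{-\chi_t/2}$. Since $\mathcal C\subseteq\mathcal C_{S_t}$,
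$$\Pr(\mathcal E_t\mid\mathcal C)\le e^{\mathcal G_T}\Pr(\mathcal E_t\cap\mathcal C_{S_t})\le|\mathcal A|e^{\mathcal G_T-\chi_t/2}\le\frac{6\delta}{\pi^2t^2}.$$
So, given $\mathcal C$, with probability at least $1-\delta$ no $\mathcal E_t$ occurs. In that case, the regret in round $t$ is at most $2\chi_t^{1/2}\sigma_t(a_t)$.

As in Srinivas et al. (2010), the chain rule for determinants gives $\sum_t\log\{1+\sigma_t^2(a_t)/\sigma^2\}\le2\gamma_T$. Since $\sigma_t^2(a_t)\le\kappa^2$, concavity of the logarithm gives
$$\sum_t\sigma_t^2(a_t)\le\frac{2\kappa^2\gamma_T}{\log(1+\kappa^2/\sigma^2)} .$$
The Cauchy–Schwarz inequality completes the proof. ∎

### D.2 Proof of Proposition 4

*Construction.* Take $J=3$, $C_1(a)=a^2/2$, $\mathcal A=\{0,\frac12,1\}$ and $\sigma=1$. On $\mathbb R^n$, use the Gaussian kernel $k_1(x,x')=\rho^{|x-x'|^2}$ with $\rho=(n+1)^{-1/2}$. Let $k_2=nk_1$ and $k_3=0$. The first $T-n$ contexts equal $0$, and the last $n$ are the basis vectors $e_1,\dots,e_n$.

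Write $B=\beta_1(0)$ and $g(a)=f(a,0)=Ba^2/2+a\beta_2(0)$. Then $g(0)=0$ and
$$g(\tfrac12)=\tfrac12g(1)-\tfrac18B.\tag{11}$$

*The conditioned prior.* Matching covariances, we can write $\beta_1(e_i)=\rho B+\sqrt{1-\rho^2}\,W_i$, where $B,W_1,\dots,W_n$ are independent standard normals. Thus
$$\mathcal C=\{B\le0\text{ and }W_i\le-B/\sqrt n\text{ for all }i\}.$$

Given $\mathcal C$, the variable $\xi=-B/\sqrt n$ has density proportional to $e^{n\psi(\xi)}$ on $[0,\infty)$. Here $\psi(\xi)=\log\Phi(\xi)-\xi^2/2$, and $\Phi$ is the standard normal distribution function. The function $\psi$ is strongly concave, with $\psi'(0.5)=0.009\ldots>0$ and $\psi'(0.6)=-0.14\ldots<0$. Hence $\xi$ converges in conditional probability to the maximizer $\xi_0\in(0.5,0.6)$.

For large $n$, this gives $\Pr(\mathcal C)\le2\Pr\{B\le-\sqrt n/2\}\le e^{-n/8}$. Also $\Pr(\mathcal C)\ge2^{-(n+1)}$, by requiring $B$ and all the $W_i$ to be negative. So $n/8\le\mathcal G_T\le n$.

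Define the event
$$\mathcal E=\Big\{\xi\ge\tfrac12,\quad-\tfrac1{16}\le\frac{g(1)}{\sqrt n}\le-\tfrac1{32},\quad|\epsilon_1|\le\frac{\sqrt n}{64}\Big\}.$$
The variable $\beta_2(0)/\sqrt n$ is standard normal and independent of $\beta_1$. So, given $\mathcal C$, the law of $g(1)/\sqrt n$ tends to $\mathcal N(-\xi_0/2,1)$. This law has density above $0.38$ on $[-\frac1{16},-\frac1{32}]$. Therefore $\Pr(\mathcal E\mid\mathcal C)\ge1/100$ for large $n$. On $\mathcal E$, equation (11) gives $g(\frac12)\ge\sqrt n/32$.

*The first round.* For $t\le T-n$, the event $\mathcal C_{S_t}$ is either trivial or $\{B\le0\}$. Under either conditioning, the law of $g(a)/\sqrt n$ tends to $\mathcal N(0,a^2)$. Thus $m_1(a)=o(\sqrt n)$, while $\sigma_1(a)=(a+o(1))\sqrt n$. Since $\chi_1\ge1$, the rule plays $a_1=1$ for large $n$. On $\mathcal E$ it observes $y_1\le-\sqrt n/64$.

*Later rounds.* Under the unconditioned prior, $\operatorname{Var}(y_1)=n+\frac54$. The covariances of $y_1$ with $g(1)$, $g(\frac12)$ and $B$ are $n+\frac14$, $\frac n2+\frac1{16}$ and $\frac12$. So on $\mathcal E$, for large $n$, the Gaussian posterior given $y_1$ has three properties:

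- The means of $g(1)$ and $g(\frac12)$ are at most $y_1/3\le-\sqrt n/192$.
- The standard deviations of $g(1)$ and $B$ are at most $1$. By (11), so is that of $g(\frac12)$.
- The event $\{B\le0\}$ has probability at least $\frac12$, because $B$ has negative mean.

Conditioning a Gaussian variable on an event of probability at least $\frac12$ moves its median by at most one standard deviation, since $2\Phi(-1)<\frac12$. The indices in (4) of the actions $\frac12$ and $1$ are therefore at most
$$-\frac{\sqrt n}{192}+1+\frac{\sqrt n}{200},$$
which is negative for large $n$.

The action $0$ has index $0$, so the rule plays it. Its reward is pure noise and leaves the posterior unchanged. By induction, the rule plays $0$ in rounds $2,\dots,T-n$. On $\mathcal E$ we conclude that
$$R_T\ge(T-n-1)\frac{\sqrt n}{32}\ge\frac{T\sqrt n}{64}.\qquad∎$$
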